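\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{[\![#1]\!]}
\newcommand{\bd}{\mathbf d}
\newcommand{\tbd}{\tilde{\mathbf d}}
\newcommand{\du}[1]{\boldsymbol d^{#1}}
\newcommand{\tdu}[1]{\tilde{\boldsymbol d}^{#1}}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\Rw}{\boldsymbol R}
\newcommand{\Cmix}{C_{\mathrm{mix}}}
\newcommand{\Csub}{C_{\mathrm{sub}}}
\newcommand{\runin}[1]{\medskip\noindent{\bf #1.}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf Approximately Time Consistent Discounting}
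\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent whose discount function changes with age may have no plan that it
regards as optimal at every age. Lattimore and Hutter characterised the discount
functions under which the agent never disagrees with itself. We extend their
characterisation to every level of approximation. Every environment has a policy
that is within a factor $c_k$ of optimal at each age $k$ if and only if the
discount function is within the same factors of one that factorises into an age
term and a time term. For additive regret we prove the analogous statement up to
a factor of $9$, with no dependence on the horizon. We also compute the exact
worst-case ratios of the naive and the sub-game perfect policies. For hyperbolic
discounting with lifetime $m$ these are about $m/4$ and $2^{m-1}/m$, while the
best factor that can be guaranteed at all ages at once is asymptotically
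$m/(e\ln m)$.
\end{abstract}

\tableofcontents
\newpage

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

An agent may be unable to find a plan that it will always consider best; but can
it find one that it will always consider good?

In the discounted utility model \cite{Sam37} a plan is scored by a weighted sum
of its rewards. Strotz \cite{Str55} proved that weights depending only on the
delay must be geometric if the agent is never to revise its plan. Lattimore and
Hutter \cite{LH11,LH14} let the weights depend on age as well, so that the agent
at time $k$, which we call \emph{self $k$}, has utility $\sum_{t\ge k}d^k_tr_t$.
Their main theorem \cite[Theorem 13]{LH11} says that all selves have the same
optimal policies in all environments exactly when $d^k_t=\alpha_kd^1_t$ for
$t\ge k$.

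This test is all or nothing. Hyperbolic and quasi-hyperbolic discounting both
fail it, and it does not say how serious either failure is. We will see that a
quasi-hyperbolic agent can always satisfy all of its selves up to a constant
factor, and that a hyperbolic agent cannot.

Earlier quantitative work mostly concerns particular ways of behaving. The
continuity theorem of \cite{LH11,LH14} bounds the regret of the first self when
the agent re-plans at every step. Kleinberg and Oren \cite{KO14} and Kleinberg,
Oren and Raghavan \cite{KOR16} found worst-case ratios for naive and
sophisticated present-biased agents in graphs. Pitis \cite{Pit23} proposed ways
of sharing control between successive decision makers, and \cite{TSG20,MCK26}
bound the cost of planning with certain substitute discount functions. Closest in
spirit to the present paper is the work of Chambers and Echenique \cite{CE25},
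who show that a preference over dated rewards that nearly satisfies the
stationarity axiom has a nearly geometric discount function. We know of no
earlier necessary and sufficient condition for the existence of policies that
are nearly optimal for all selves.

Our main theorem gives such a condition for arbitrary age-dependent discounting
and arbitrary stochastic environments. Each self $k$ may name its own tolerance
$c_k\ge1$, and nothing is lost in the constants. The theorem of Lattimore and
Hutter follows from the case $c_k=1$. As consequences we obtain a sharp
approximate version of Strotz's theorem and the best guarantees for the common
discount functions. We then characterise additive regret up to a universal
constant, and compare the best compromise with the two policies studied in
\cite{LH11}.

One ingredient is classical. Passing from inequalities along cycles to a system
of weights is a standard step in approximation by sums of univariate functions
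\cite{DS51}, in homothetic revealed preference \cite{Var83,HH19}, and in the
max-algebraic treatment of comparison matrices \cite{ED04,Kri15}. What we add is
that these cycles are exactly the obstructions to compromise in sequential
decision problems.

We begin with the model (Section 2) and some examples (Section 3). The
multiplicative and additive characterisations come next (Section 4), followed by
the naive and sub-game perfect policies (Section 5) and a discussion (Section 6).
Three technical proofs are in the appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and Problem Setup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use the model of \cite{LH11}. At each time $t\in\N=\{1,2,\dots\}$ the agent
takes an action and the environment returns a reward and an observation. The
reward is a function of the action and the preceding history $h_{<t}$, and the
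observation is drawn from a distribution that depends on both. Only histories
that have positive probability for some choice of actions are considered.

\begin{assumption}\label{ass1}
The sets of actions and observations are finite, and rewards lie in $[0,1]$.
\end{assumption}

A \emph{policy} $\pi$ assigns an action to each history. A \emph{randomised
policy} assigns a distribution over actions, and is allowed only where we say so.
We write $R^\pi(h_{<t})_i$ for the expected reward at time $i\ge t$ when $\pi$ is
followed from $h_{<t}$. These numbers form the vector $\Rw^\pi(h_{<t})$, whose
entries before time $t$ are zero.

\begin{definition}[Discount Matrix and Values]
A \emph{discount matrix} $\bd$ is a sequence of vectors $\du1,\du2,\dots$ with
entries $d^k_t\in[0,\infty)$, where $d^k_t=0$ for $t<k$. The values for self $k$
are
\[
V^\pi_{\du k}(h):=\du k\cdot\Rw^\pi(h),\qquad
V^*_{\du k}(h):=\sup_\pi V^\pi_{\du k}(h).
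\]
The matrix is \emph{sliding} if $d^k_t=f(t-k)$ for some function $f$. It has
\emph{lifetime} $m\in\N\cup\{\infty\}$ if $d^k_t>0$ exactly when $k\le t\le m$.
\end{definition}

Formulas for the entries of a discount matrix always refer to $t\ge k$. The
vectors $\du k$ need not be summable or monotone, and any entries may be zero.

\begin{assumption}\label{ass2}
For each $k$ and each history $h$,
$\lim_{n\to\infty}\sup_\pi\sum_{i\ge n}d^k_iR^\pi(h)_i=0$.
\end{assumption}

This is automatic if every $\du k$ is summable, or if all rewards vanish after a
fixed time. Throughout, ``every environment'' means every environment satisfying
Assumptions \ref{ass1} and \ref{ass2} for the matrix $\bd$ in question.

\begin{definition}[Approximate Consistency]\label{def:cons}
Let $\bc=(c_1,c_2,\dots)$ with $c_k\in[1,\infty)$. A policy $\pi$ is
\emph{$\bc$-optimal} if
\begin{equation}\label{eq:copt}
V^*_{\du k}(h_{<t})\le c_k\,V^\pi_{\du k}(h_{<t})
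\end{equation}
for all $k\le t$ and all $h_{<t}$. The matrix $\bd$ is \emph{$\bc$-consistent} if
every environment has a $\bc$-optimal policy. We write $c$ for the constant
sequence $(c,c,\dots)$ and put
\[
C(\bd):=\inf\{c\ge1:\bd\text{ is $c$-consistent}\}\in[1,\infty].
\]
\end{definition}

The policy in this definition may depend on the environment in any way. It is not
required to maximise a discounted sum.

\begin{definition}[Factorised Matrix]
A discount matrix $\tbd$ is \emph{factorised} if there are numbers
$\alpha_k,w_t\ge0$ and a partition of $\N$ into intervals, called \emph{eras},
such that
\[
\tilde d^k_t=\alpha_kw_t\,\ind{k\text{ and }t\text{ lie in the same era}}
\qquad(t\ge k).
\]
Here $\ind{\cdot}$ is $1$ for a true statement and $0$ for a false one.
\end{definition}

With a single era this is the product form of \cite{LH11}. Further eras cover the
case where the earlier selves lose all interest in rewards from some time
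onwards, which leaves the later selves free to start afresh.

\begin{lemma}[Existence of a Common Optimal Policy]\label{lem:exist}
Suppose an environment and a discount matrix $\bd$ satisfy Assumptions \ref{ass1}
and \ref{ass2}.
\begin{enumerate}
\item For each $k$, some policy attains $V^*_{\du k}(h)$ at every history $h$.
Also $\E[V^*_{\du k}(h_{<n})]\to0$ as $n\to\infty$, when $h_{<n}$ is generated by
any fixed policy from any fixed history.
\item If $\bd$ is factorised, then the environment has a $1$-optimal policy.
\end{enumerate}
\end{lemma}

The proof is routine and is given in the appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We list some standard discount matrices with the values of $C(\bd)$ that follow
from Section 4, and then show how a compromise can fail to exist.

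\runin{Geometric, Fixed Lifetime and No Discounting}
The matrices $d^k_t=\gamma^{t-k}$, $d^k_t=\ind{t\le m}$ and $d^k_t=1$ are
factorised, so $C(\bd)=1$.

\runin{Constant Horizon}
For $d^k_t=\ind{t-k<H}$ with $H\ge2$ we have $C(\bd)=\infty$. For $H=1$ the
matrix is factorised, with each time forming its own era.

\runin{Quasi-Hyperbolic}
Here $d^k_k=1$ and $d^k_t=\beta\gamma^{t-k}$ for $t>k$, where
$\beta,\gamma\in(0,1]$ \cite{Lai97}. We have $C(\bd)=1/\beta$.

\runin{Hyperbolic}
For $d^k_t=1/(1+\kappa(t-k))$ with $\kappa>0$ we have $C(\bd)=\infty$. If the
matrix is cut off at lifetime $m$, then $C(\bd)\sim\kappa m/(e\ln m)$.

\medskip
A \emph{stopping environment} is given by a finite set $T\subset\N$ and prizes
$x_t\in(0,1]$ for $t\in T$. The agent waits, with reward zero, until it chooses
to stop at some $t\in T$. It then receives $x_t$, and nothing afterwards. It may
also never stop. The picture shows prizes $1/4$, $1/2$ and $1$ at times $2$, $3$
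and $4$.

\begin{center}
\begin{tikzpicture}[->,semithick,s/.style={circle,draw,minimum size=5mm,inner sep=1pt}]
\scriptsize
\node[s] (a) at (0,0) {$\mathcal S$};
\node[s] (b) at (1.6,0) {};
\node[s] (c) at (3.2,0) {};
\node[s] (d) at (4.8,0) {};
\node[s] (e) at (6.4,0) {};
\node[s] (b1) at (1.6,1.3) {};
\node[s] (c1) at (3.2,1.3) {};
\node[s] (d1) at (4.8,1.3) {};
\path (a) edge node[below]{$0$} (b) (b) edge node[below]{$0$} (c)
      (c) edge node[below]{$0$} (d) (d) edge node[below]{$0$} (e)
      (b) edge node[left]{$1/4$} (b1) (c) edge node[left]{$1/2$} (c1)
      (d) edge node[left]{$1$} (d1);
\end{tikzpicture}
\end{center}

Take a quasi-hyperbolic agent with $\beta=1/8$ and $\gamma=1$. If it stops at
time $4$, then self $3$ gets $1/8$ instead of $1/2$. If it stops at time $3$,
then self $2$ gets $1/16$ instead of $1/4$. If it stops at time $2$, then self
$1$ gets $1/32$ instead of $1/8$. The objections run in a cycle, and no policy is
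$c$-optimal for $c<4$. Cycles of this kind turn out to be the only obstruction,
for every discount matrix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Theorems}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Our main result describes all $\bc$-consistent discount matrices. A \emph{cycle}
of length $n\ge1$ consists of times $t_1,\dots,t_n$ and selves $k_1,\dots,k_n$
with $k_i\le\min\{t_i,t_{i+1}\}$, where $t_{n+1}:=t_1$.

\begin{theorem}[Characterisation]\label{thm:main}
For any discount matrix $\bd$ and any sequence $\bc$ in $[1,\infty)$, the four
statements below are equivalent.
\begin{enumerate}
\item $\bd$ is $\bc$-consistent.
\item In every stopping environment, some policy satisfies \eqref{eq:copt} for
all $k$, with $t=k$, along the history that it generates.
\item Every cycle satisfies
\begin{equation}\label{eq:cycle}
\prod_{i=1}^n d^{k_i}_{t_{i+1}}\le\prod_{i=1}^n c_{k_i}d^{k_i}_{t_i}.
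\end{equation}
\item There is a factorised matrix $\tbd$ with
$\tilde d^k_t\le d^k_t\le c_k\tilde d^k_t$ for all $t\ge k$.
\end{enumerate}
\end{theorem}

The implication $1\Rightarrow4$ exchanges two quantifiers. Suppose a guarantee
can be met in each environment by some specially designed compromise. Then it can
be met in all of them by optimising one factorised matrix, chosen before the
environment is known.

For $\bd\ne0$, statement 3 gives the formula
\begin{equation}\label{eq:C}
C(\bd)=\sup\Bigg(\frac{\prod_{i=1}^n d^{k_i}_{t_{i+1}}}
{\prod_{i=1}^n d^{k_i}_{t_i}}\Bigg)^{1/n},
\end{equation}
where the supremum is over cycles with positive numerator and $x/0:=\infty$. It
also shows that the infimum defining $C(\bd)$ is attained when it is finite. For
finite lifetime $m$, $\ln C(\bd)$ is the maximum cycle mean of a graph on $m$
vertices, so Karp's algorithm \cite{Kar78} finds it in $O(m^3)$ operations.

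No bound on the length of the cycles suffices. For quasi-hyperbolic discounting
the powers of $\gamma$ cancel in \eqref{eq:C}. Each step then contributes at most
$1/\beta$, and a step with $t_{i+1}\ge t_i$ contributes at most $1$. Cycles of
length $n$ therefore give at most $\beta^{-(n-1)/n}$, whereas $C(\bd)=1/\beta$.

To recover \cite[Theorem 13]{LH11}, suppose as in that paper that no $\du k$ is
zero and that all selves have the same optimal policies. Then $\bd$ is
$1$-consistent, so it is factorised. There cannot be a second era, say starting
at $k$, because self $1$ would be indifferent to a prize that self $k$ wants.
Hence $d^k_t=(\alpha_k/\alpha_1)d^1_t$ for $t\ge k$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
$4\Rightarrow1$: Since $\tbd\le\bd$ entrywise, Assumption \ref{ass2} holds for
$\tbd$. Lemma \ref{lem:exist} gives a policy $\pi$ that is $1$-optimal for
$\tbd$. At any $h_{<t}$ with $t\ge k$,
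\[
V^*_{\du k}\le c_kV^*_{\tdu k}=c_kV^\pi_{\tdu k}\le c_kV^\pi_{\du k}.
\]

$1\Rightarrow2$: Stopping environments satisfy both assumptions.

$2\Rightarrow3$: Suppose \eqref{eq:cycle} fails, and take a shortest cycle for
which it does. Its times are distinct. Otherwise it would split at a repeated
time into two shorter cycles, and multiplying their inequalities would give
\eqref{eq:cycle}. The left side of \eqref{eq:cycle} is positive, so we may define
\[
q_i:=c_{k_i}d^{k_i}_{t_i}\big/d^{k_i}_{t_{i+1}}\ge0,
\qquad\text{and then}\qquad\prod_i q_i<1.
\]
Choose $\eta>0$ with $\prod_i(q_i+\eta)=1$. There are prizes $x_{t_i}\in(0,1]$
with $x_{t_{i+1}}=(q_i+\eta)x_{t_i}$ for $i=1,\dots,n$, and they satisfy
\begin{equation}\label{eq:object}
d^{k_i}_{t_{i+1}}x_{t_{i+1}}>c_{k_i}d^{k_i}_{t_i}x_{t_i}.
\end{equation}
Consider any policy in the stopping environment with these prizes. If it stops at
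$t_i$, then it has not stopped before time $k_i\le t_i$. As $k_i\le t_{i+1}$,
stopping at $t_{i+1}$ is still possible at time $k_i$. So \eqref{eq:object} shows
that \eqref{eq:copt} fails for $t=k=k_i$. If the policy never stops, then self
$k_1$ receives zero although its optimal value is positive. Both cases contradict
statement 2.

$3\Rightarrow4$: We first deal with the zero entries. Let
$S_k:=\{t:d^k_t>0\}$. We claim that for $j\le k$,
\begin{equation}\label{eq:support}
S_k=S_j\cap[k,\infty)\quad\text{whenever both sets are non-empty.}
\end{equation}
Indeed, take $s\in S_j\cap[k,\infty)$ and $t\in S_k$. The cycle with times $t,s$
and selves $j,k$ gives $0<d^j_sd^k_t\le c_jc_kd^j_td^k_s$. Hence $t\in S_j$ and
$s\in S_k$.

The eras are built from left to right. Let $a$ be the first time not yet covered.
If $S_a$ is empty, the next era is $\{a\}$, with $\alpha_a=w_a=0$. Otherwise the
next era is $I:=\{k\in\N:a\le k\le\sup S_a\}$, and we put
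$K:=\{k\in I:S_k\ne\emptyset\}$. By \eqref{eq:support},
\begin{equation}\label{eq:era}
S_k=S_a\cap[k,\infty)\subseteq I\qquad(k\in K).
\end{equation}
Set $\alpha_k:=0$ on $I\setminus K$ and $w_t:=0$ on $I\setminus S_a$.

For $s,t\in S_a$ define
\[
G(s,t):=\max\Big\{\frac{d^k_t}{c_kd^k_s}:k\in K,\ k\le\min\{s,t\}\Big\}.
\]
The maximum is over a finite set of selves that includes $a$, and by
\eqref{eq:era} it is positive and finite. Give a walk $s_0,s_1,\dots,s_n$ in
$S_a$ the weight $\prod_iG(s_{i-1},s_i)$. By \eqref{eq:cycle}, every closed walk
has weight at most $1$. Fix $s_0\in S_a$, and for $t\in S_a$ let $w_t$ be the
supremum of the weights of walks from $s_0$ to $t$. Any such walk can be closed
by one more step, so
\[
0<G(s_0,t)\le w_t\le1/G(t,s_0)<\infty.
\]
Extending a walk by one step shows that $w_t\ge w_sG(s,t)$. By the definition of
$G$, this gives
\[
d^k_t/w_t\le c_k\,d^k_s/w_s\qquad(k\in K,\ s,t\in S_k).
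\]
For $k\in K$ put $\alpha_k:=\inf_{s\in S_k}d^k_s/w_s$. Then
$\alpha_kw_t\le d^k_t\le c_k\alpha_kw_t$ for $t\in S_k$. For all other pairs
$k\in I$ and $t\ge k$, both $d^k_t$ and the entry $\tilde d^k_t$ of the resulting
factorised matrix are zero. This proves statement 4.
\end{proof}

When $\bd$ is sliding, the factorised matrix can be made sliding at no cost. This
gives an approximate form of Strotz's theorem with the exact constant. The
conclusion resembles that of \cite[Theorem 8]{CE25}, where the hypothesis is a
relaxed stationarity axiom.

\begin{theorem}[Sliding Discount Matrices]\label{thm:sliding}
Let $d^k_t=f(t-k)$ with $f$ not identically zero, and let $c\ge1$. Then $\bd$ is
$c$-consistent if and only if there are $\alpha>0$ and $\gamma\ge0$ such that
\[
\alpha\gamma^a\le f(a)\le c\,\alpha\gamma^a\qquad\text{for all }a\ge0,
\]
where $0^0:=1$.
\end{theorem}

\begin{proof}
The matrix $\alpha\gamma^{t-k}$ is factorised, with singleton eras if $\gamma=0$.
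So the condition is sufficient.

Conversely, let $\bd$ be $c$-consistent. If $f(a)=0$ for all $a\ge1$, take
$\gamma=0$ and $\alpha=f(0)$. Otherwise \eqref{eq:support} with $j=1$ and $k=2$
says that $f(a)>0$ exactly when $f(a+1)>0$. Thus $f$ is positive everywhere, and
the matrix $\tbd$ from Theorem \ref{thm:main} has one era and positive
$\alpha_k,w_t$. For all $k\ge1$ and $a,b\ge0$ we obtain
\begin{equation}\label{eq:slide}
\ln f(a)-\ln f(b)\le\ln c+\ln w_{k+a}-\ln w_{k+b}.
\end{equation}
Taking $\{a,b\}=\{0,1\}$ shows that $u_k:=\ln w_{k+1}-\ln w_k$ is bounded. Choose
a subsequence of $n$ along which $\frac1n\sum_{k=1}^nu_k$ converges, and call the
limit $\ln\gamma$. By boundedness, $\frac1n\sum_{k=1}^nu_{k+i}$ has the same limit
for each fixed $i$. Averaging \eqref{eq:slide} over $k\le n$ and passing to the
limit gives $f(a)\gamma^{-a}\le cf(b)\gamma^{-b}$. Now take
$\alpha:=\inf_bf(b)\gamma^{-b}$, which is at least $f(0)/c>0$.
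\end{proof}

The values of $C(\bd)$ for the sliding matrices of Section 3 follow at once. For
agents that become more patient as the delay grows, which include the hyperbolic
and quasi-hyperbolic ones, randomisation does not improve these values.

\begin{proposition}\label{prop:random}
Let $d^k_t=f(t-k)>0$, where $f(a+1)/f(a)$ is non-decreasing with finite limit
$\gamma$. Then $C(\bd)=f(0)/\lim_af(a)\gamma^{-a}$. For each $1\le c<C(\bd)$ there
is a stopping environment with no $c$-optimal randomised policy.
\end{proposition}

The proof is in the appendix. For a mortal hyperbolic agent $C(\bd)$ is finite,
and statements 3 and 4 of Theorem \ref{thm:main} give matching bounds on it.

\begin{proposition}\label{prop:hyp}
Fix $\kappa>0$ and let $d^k_t=\ind{t\le m}/(1+\kappa(t-k))$. As $m\to\infty$,
\[
C(\bd)=(1+o(1))\,\frac{\kappa m}{e\ln m}.
\]
This is achieved by discounting geometrically up to time $m$ with
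$\gamma=(1+\kappa m)^{-1/m}$.
\end{proposition}

\begin{proof}
Put $L:=\ln(1+\kappa m)$ and $\phi(a):=(1+\kappa a)e^{-La/m}$. The function
$\phi$ is log-concave with $\phi(0)=\phi(m)=1$, so $\phi\ge1$ on $[0,m]$. Since
$ae^{-La/m}\le m/(eL)$, we also have $\phi\le c:=1+\kappa m/(eL)$ there. Hence
$\tilde d^k_t:=c^{-1}\gamma^{t-k}\ind{t\le m}$ satisfies statement 4, and
$C(\bd)\le c$.

For the lower bound let $n:=\lceil L\rceil$ and $b:=\lfloor(m-1)/n\rfloor$. Take
the cycle with times $t_i:=1+(n+1-i)b$ for $i\le n$, selves $k_i:=t_{i+1}$ for
$i<n$, and $k_n:=1$. Each of the first $n-1$ steps contributes $1+\kappa b$ to
the quotient in \eqref{eq:C}, and the last contributes
$(1+\kappa b)/(1+\kappa nb)$. Therefore
\[
C(\bd)\ge(1+\kappa b)(1+\kappa m)^{-1/n}\ge(1+\kappa b)/e.
\]
Both bounds are asymptotic to $\kappa m/(e\ln m)$.
\end{proof}

A multiplicative guarantee is demanding, because it applies even when very little
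is at stake. Cutting off a geometric discount at a large depth makes $C(\bd)$
infinite, although no value changes by much. What happens if loss is measured
additively?

\begin{definition}[Regret]
Let $\beps=(\epsilon_1,\epsilon_2,\dots)$ with $\epsilon_k>0$. A policy $\pi$
\emph{has regret $\beps$} if
$V^*_{\du k}(h_{<t})-V^\pi_{\du k}(h_{<t})\le\epsilon_k$ for all $k\le t$ and all
$h_{<t}$.
\end{definition}

We write $\|\cdot\|$ for the $\ell_1$ norm, which may be infinite.

\begin{theorem}[Additive Characterisation]\label{thm:add}
Let $\bd$ be any discount matrix.
\begin{enumerate}
\item If some factorised $\tbd$ has $\|\du k-\tdu k\|\le\epsilon_k$ for all $k$,
then every environment has a policy with regret $\beps$.
\item If every environment has a policy with regret $\beps$, then some factorised
$\tbd$ has $\|\du k-\tdu k\|\le9\epsilon_k$ for all $k$. The same holds for
randomised policies with $18$ in place of $9$.
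\end{enumerate}
\end{theorem}

The continuity theorem \cite[Theorem 15]{LH11} is an upper bound for the first
self of a re-planning agent, and it sums the distances between consecutive
discount vectors over the horizon. Theorem \ref{thm:add} concerns the best policy
instead. It covers all selves, it has a converse, and errors do not accumulate.
The idea of part 2 is to copy the discount vector of one self until that self
gives a later one weight at most $1/2$, and only then to switch.

\begin{proof}[Proof of Theorem \ref{thm:add}]
For part 1, note that $\tdu k$ differs from $\du k$ by a summable vector, so
Assumption \ref{ass2} holds for $\tbd$. Let $\pi$ be $1$-optimal for $\tbd$, let
$\pi'$ be any policy, and put $z:=\Rw^{\pi'}(h_{<t})-\Rw^\pi(h_{<t})$ with
$t\ge k$. The entries of $z$ lie in $[-1,1]$ and $\tdu k\cdot z\le0$. Hence
$\du k\cdot z\le(\du k-\tdu k)\cdot z\le\epsilon_k$.

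For part 2, divide each $\du k$ by $\epsilon_k$, or by $2\epsilon_k$ in the
randomised case. Such scaling preserves the class of factorised matrices. The
hypothesis now gives regret $1$ for every self ($1/2$ in the randomised case),
and we must achieve $\|\du k-\tdu k\|\le9$. Let $K:=\{k:\|\du k\|>1\}$. For
$k\notin K$ we take $\tdu k:=0$, so we may assume that $K$ is non-empty.

\emph{Step 1: two selves.} Let $j<k$ with $k\in K$. Let $u$ be $\du j$ with its
entries before time $k$ set to zero, and let $v:=\du k$. Fix $N\ge k$ and a
vector $z$ supported on $[k,N]$ with entries in $[-1,1]$. Consider the
environment whose only choice is made at time $k$, between the reward sequences
$z^+$ and $z^-$, the positive and negative parts of $z$. Choosing $z^-$ costs
self $j$ at least $u\cdot z$, and choosing $z^+$ costs self $k$ at least
$-v\cdot z$. A randomised policy makes one of these choices with probability at
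least $1/2$. In either case the hypothesis gives
$\min\{u\cdot z,-v\cdot z\}\le1$. By the minimax theorem for bilinear functions,
\[
\min_{\theta\in[0,1]}\sum_{t=k}^N|\theta u_t-(1-\theta)v_t|
=\max_z\min_{\theta\in[0,1]}(\theta u-(1-\theta)v)\cdot z\le1.
\]
The values of $\theta$ for which the sum is at most $1$ form a non-empty compact
set that shrinks as $N$ grows. So one $\theta$ works for all $N$. It is positive,
since $\|v\|>1$. With $\lambda_{j,k}:=(1-\theta)/\theta\ge0$ we get
\begin{equation}\label{eq:pair}
\sum_{t\ge k}|d^j_t-\lambda_{j,k}d^k_t|\le1+\lambda_{j,k}.
\end{equation}
We also put $\lambda_{k,k}:=1$.

\emph{Step 2: the matrix.} Let $k_1:=\min K$. Given $k_i$, let $k_{i+1}$ be the
least $k\in K$ with $k>k_i$ and $\lambda_{k_i,k}\le1/2$, and put
$\lambda_i:=\lambda_{k_i,k_{i+1}}$. If there is no such $k$, set
$k_{i+1}:=\infty$ and end the sequence. Let $J_i:=[k_i,k_{i+1})$, and let
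$\Lambda_i$ be the product of the non-zero numbers among
$\lambda_1,\dots,\lambda_{i-1}$. Define a factorised matrix $\tbd$ by starting a
new era at $k_{i+1}$ whenever $\lambda_i=0$, and setting
\[
w_t:=\Lambda_id^{k_i}_t\quad(t\in J_i),\qquad
\alpha_k:=\frac1{\Lambda_i\lambda_{k_i,k}}\quad(k\in K\cap J_i).
\]
All other $w_t$ and $\alpha_k$ are zero. Note that $\lambda_{k_i,k}>1/2$ for
$k\in K\cap J_i$. These definitions give
\begin{align}
\tilde d^{k_i}_t&=d^{k_i}_t\quad(t\in J_i),\qquad
\tilde d^{k_i}_t=\lambda_i\tilde d^{k_{i+1}}_t\quad(t\ge k_{i+1}),
\label{eq:rec}\\
\tilde d^{k}_t&=\tilde d^{k_i}_t/\lambda_{k_i,k}\quad(k\in K\cap J_i,\ t\ge k).
\label{eq:inblock}
\end{align}

\emph{Step 3: the error.} Fix $N$ and let
$E_i:=\sum_{t=k_i}^N|d^{k_i}_t-\tilde d^{k_i}_t|$. If $k_{i+1}>N$, then $E_i=0$
by \eqref{eq:rec}. Otherwise \eqref{eq:pair}, \eqref{eq:rec} and the triangle
inequality give
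\[
E_i\le1+\lambda_i+\lambda_iE_{i+1}\le\tfrac32+\tfrac12E_{i+1}.
\]
By backwards induction $E_i\le3$. Since $N$ was arbitrary,
$\|\du{k_i}-\tdu{k_i}\|\le3$. Finally let $k\in K\cap J_i$ with $k>k_i$, and
write $\lambda:=\lambda_{k_i,k}>1/2$. By \eqref{eq:inblock} and \eqref{eq:pair},
\[
\lambda\|\du k-\tdu k\|
\le\sum_{t\ge k}|\lambda d^k_t-d^{k_i}_t|
+\sum_{t\ge k}|d^{k_i}_t-\tilde d^{k_i}_t|\le\lambda+4.
\]
Thus $\|\du k-\tdu k\|\le1+4/\lambda\le9$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Game Theoretic Approach}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

How much is lost if the selves refuse to compromise? Two such kinds of behaviour
are studied in \cite{LH11}. A naive self acts as though its successors will carry
out its plan. A sophisticated self treats them as other players in a game.

\begin{definition}[Mixed and Sub-game Perfect Policies]
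A policy is \emph{mixed} (or naive) if at each $h_{<t}$ it takes the first action
of a policy that attains $V^*_{\du t}(h_{<t})$. A policy $\pi$ is \emph{sub-game
perfect} if there is no $h_{<t}$ at which $V^\pi_{\du t}(h_{<t})$ can be
increased by changing only the action at $h_{<t}$. Let $\Cmix(\bd)$ be the
infimum of those $c\ge1$ for which
\[
V^*_{\du1}(h_{<1})\le c\,V^\pi_{\du1}(h_{<1})
\]
holds for every environment and every mixed policy $\pi$. Define $\Csub(\bd)$ in
the same way for sub-game perfect policies.
\end{definition}

The two ratios are determined by the two extremes of a single expression.

\begin{theorem}[Exact Ratios]\label{thm:game}
Let $\bd$ have lifetime $m\le\infty$. For integers $1\le n\le m$ and
$t_1,\dots,t_{n-1}$ with $j<t_j\le m$, put
\[
Q:=\frac{d^n_n}{d^1_n}\prod_{j=1}^{n-1}\frac{d^j_{t_j}}{d^{j+1}_{t_j}}.
\]
Then $\Cmix(\bd)=\sup Q$ and $\Csub(\bd)=\sup1/Q$, with suprema over all such
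choices. Moreover $C(\bd)\le\min\{\Cmix(\bd),\Csub(\bd)\}$.
\end{theorem}

So neither policy can promise the first self more than the best compromise
promises to all selves. The lower bounds hold however ties are broken. They use a
chain of exits, as in the procrastination examples of \cite{LH11,KO14}, with the
payment for each exit delayed to a chosen time.

\begin{proof}
\emph{Lower bounds.} Fix $n,t_1,\dots,t_{n-1}$ and $\theta>0$, and put $t_0:=1$
and $t_n:=n$. At each time $j\le n$, an agent that has not yet left may leave or
stay. Leaving at time $j$ is option $j$, and staying at all $n$ times is option
$n+1$. Option $j$ pays $x_j$ at time $t_{j-1}$ and nothing else. Choose
$x_j\in(0,1]$ with
\[
d^j_{t_j}x_{j+1}=\theta\,d^j_{t_{j-1}}x_j\qquad(j=1,\dots,n).
\]
Thus self $j$ values option $j+1$ at $\theta$ times option $j$. Multiplying these
equations shows that the values of options $1$ and $n+1$ to self $1$ have ratio
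\[
d^1_1x_1\big/(d^1_nx_{n+1})=\theta^{-n}Q.
\]
If $\theta>1$, leaving at once is never optimal, so every mixed policy takes
option $n+1$. If $\theta<1$, backwards induction shows that in a sub-game perfect
policy every self leaves when it can, so option $1$ is taken. Letting $\theta\to1$
from either side gives $\Cmix(\bd)\ge Q$ and $\Csub(\bd)\ge1/Q$.

\emph{Upper bound for mixed policies.} Suppose $c:=\sup Q<\infty$. For $n\le m$
let
\[
A_n:=\prod_{j<n}\ \sup_{j<t\le m}d^j_t/d^{j+1}_t,
\]
and let $A_n:=1$ for $n>m$. Then $A_nd^n_n\le cd^1_n$, so $A_n$ is finite. Also
$A_jd^j_t\le A_{j+1}d^{j+1}_t$ for $t>j$. Together these give
\begin{equation}\label{eq:A}
d^1_t\le A_jd^j_t\le A_td^t_t\le c\,d^1_t\qquad(j\le t).
\end{equation}
Let histories be generated by a mixed policy $\pi$, let $y_j$ be the expected
reward at time $j$, and put $W_j:=A_j\E[V^*_{\du j}(h_{<j})]$. The action at time
$j$ is optimal for self $j$, so
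\[
W_j=A_jd^j_jy_j+A_j\E[V^*_{\du j}(h_{<j+1})]\le c\,d^1_jy_j+W_{j+1}.
\]
By \eqref{eq:A} and Lemma \ref{lem:exist},
$W_n\le c\,\E[V^*_{\du1}(h_{<n})]\to0$. Summing over $j$ gives
$V^*_{\du1}(h_{<1})=W_1\le cV^\pi_{\du1}(h_{<1})$.

\emph{Upper bound for sub-game perfect policies.} Suppose $c:=\sup1/Q<\infty$.
Define $B_n$ as $A_n$ was defined, but with infima. Then $B_nd^n_n\ge d^1_n/c$, so
$B_n>0$, and $B_jd^j_t\ge B_{j+1}d^{j+1}_t$ for $t>j$. Hence
\begin{equation}\label{eq:B}
d^1_t\ge B_jd^j_t\ge B_td^t_t\ge d^1_t/c\qquad(j\le t).
\end{equation}
Let $\pi$ be sub-game perfect. This time let histories be generated by a policy
$\pi'$ that is optimal for self $1$, with expected rewards $y_j$, and put
$U_j:=B_j\E[V^\pi_{\du j}(h_{<j})]\ge0$. Self $j$ gains nothing by switching to
the action of $\pi'$, so
\[
U_j\ge B_jd^j_jy_j+B_j\E[V^\pi_{\du j}(h_{<j+1})]\ge d^1_jy_j/c+U_{j+1}.
\]
Summing gives $V^\pi_{\du1}(h_{<1})=U_1\ge V^*_{\du1}(h_{<1})/c$.

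Finally, \eqref{eq:A} and \eqref{eq:B} verify statement 4 of Theorem
\ref{thm:main} with $\tilde d^j_t=d^1_t/A_j$ and $\tilde d^j_t=d^1_t/(cB_j)$
respectively. This proves the last claim.
\end{proof}

For quasi-hyperbolic discounting cut off at lifetime $m\ge3$, the theorem gives
$\Cmix=1/\beta$ and $\Csub=\beta^{2-m}$. This contrast between a constant and an
exponential loss was found in \cite{KOR16}, for deterministic graphs with total
reward as the yardstick. The next examples show that a compromise can be much
better than both policies.

\begin{example}
For hyperbolic discounting with $\kappa=1$ and lifetime $m$ we have
$Q=n\prod_{j<n}(t_j-j)/(t_j-j+1)$. This is largest when all $t_j=m$ and smallest
when all $t_j=j+1$. Optimising over $n$ and recalling Proposition \ref{prop:hyp},
\[
C(\bd)\sim\frac m{e\ln m},\qquad
\Cmix(\bd)=\frac{\lfloor(m+1)^2/4\rfloor}m,\qquad
\Csub(\bd)=\frac{2^{m-1}}m.
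\]
\end{example}

\begin{example}
Let $\gamma\in(0,1)$ and $\delta>0$, and let $\bd$ be sliding with $f(a)=\gamma^a$
except that $f(1)=(1+\delta)\gamma$. Theorem \ref{thm:sliding} gives
$C(\bd)=1+\delta$. For $n\ge3$, the choice $t_j=j+1$ gives $Q=(1+\delta)^{n-1}$,
and $t_j=j+2$ gives $Q=(1+\delta)^{1-n}$. So $\Cmix(\bd)=\Csub(\bd)=\infty$,
however small $\delta$ is.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\runin{Summary}
The unavoidable loss from time-inconsistency is the distance from the discount
matrix to the factorised matrices. For multiplicative loss this is exact
(Theorem \ref{thm:main}), and for additive loss it holds within a factor of $9$
(Theorem \ref{thm:add}). We do not know the best constant in the second result.
In both cases the agent can replace its discount matrix by a factorised one and
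then use ordinary dynamic programming. Re-planning and equilibrium play can be
far worse, by the amounts given in Theorem \ref{thm:game}.

\runin{Assumptions}
Three features of the model deserve comment.
\begin{enumerate}
\item Assumption \ref{ass2} is the tail condition of \cite{LH11} made uniform
over policies. Without uniformity an optimal policy need not exist, for example
when there is no discounting and stopping at any time $t$ pays $t/(t+1)$. All our
lower bounds use deterministic environments with two actions whose rewards vanish
after a fixed time, and these satisfy either version.
\item Policies are deterministic, as in \cite{LH11}. Randomisation costs only a
factor of two in Theorem \ref{thm:add}, and is of no help for the matrices of
Proposition \ref{prop:random}. It can help elsewhere. If $d^1_2=d^2_3=1$ are the
only non-zero entries, then $C(\bd)=\infty$ by \eqref{eq:support}, yet a coin
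toss at time $2$ achieves a factor of $2$. We leave open the exact multiplicative
characterisation for randomised policies.
\item A $\bc$-optimal policy need not be sub-game perfect. It does limit the
incentive to deviate, since self $k$ could gain at most a factor $c_k$ even if it
controlled all later actions.
\end{enumerate}

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Technical Proofs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{proof}[Proof of Lemma \ref{lem:exist}, part 1]
We drop the subscript $\du k$. Values are finite by Assumption \ref{ass2}. A
history $h$ has finitely many extensions $h_{<n}$, and a policy can be continued
independently after each of them. So for any policy generating $h_{<n}$ from $h$,
\[
\E[V^*(h_{<n})]\le\sup_{\pi'}\sum_{i\ge n}d^k_iR^{\pi'}(h)_i\longrightarrow0.
\]
The same independence gives the Bellman equation
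\[
V^*(h_{<t})=\max_a\E[d^k_tr_t+V^*(h_{<t+1})\mid h_{<t},a].
\]
Let $\pi$ choose a maximising action at every history. Iterating the equation
along $\pi$ gives
\[
0\le V^*(h)-V^\pi(h)=\E[V^*(h_{<n})-V^\pi(h_{<n})]
\le\E[V^*(h_{<n})]\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exist}, part 2]
In each era let $j$ be the first self with $\alpha_j>0$. During that era let
$\pi$ follow the policy given by part 1 for $\du j$, acting arbitrarily if there
is no such $j$. Now let $k\le t$. If $\alpha_k=0$, or if $t$ lies in a later era
than $k$, then all policies have value zero for self $k$ at $h_{<t}$. Otherwise,
from time $t$ onwards $\du k$ equals $(\alpha_k/\alpha_j)\du j$ for the self $j$
chosen in its era. This vector vanishes after the era, so later actions do not
matter, and $\pi$ is optimal for self $k$ at $h_{<t}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:random}]
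Let $g(a):=f(a)\gamma^{-a}$. Then $g$ is non-increasing with a limit
$g_\infty\ge0$, and $g(a+1)/g(a)\to1$. If $g_\infty>0$, Theorem
\ref{thm:sliding} gives $C(\bd)\le g(0)/g_\infty$. It remains to rule out
$c$-optimal randomised policies when $cg_\infty<g(0)$.

For $\sigma>\rho\ge1$ consider the partial sums
\[
F_t:=\sum_{a=0}^{t-1}\sigma^{-a}\big(c\,g(a)\rho^a-g(0)\big)
\]
and their limit $F_\infty$. When $\rho=1$, the quantity $(1-1/\sigma)F_\infty$
tends to $cg_\infty-g(0)<0$ as $\sigma\downarrow1$. By continuity in $\rho$ we can
therefore fix $\sigma>\rho>1$ with $F_\infty<0$. There are then constants
$\eta,M>0$ such that
\begin{equation}\label{eq:F}
\sigma^tF_t\le M-\eta\sigma^t\qquad\text{for all }t\ge1.
\end{equation}

Take the stopping environment with $T=\{1,\dots,N\}$ and prizes $x_t$
proportional to $(\rho/\gamma)^t$. Stopping at $t\ge k$ is worth
$g(t-k)\rho^{t-k}x_k$ to self $k$. Suppose a $c$-optimal randomised policy stops
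at $t$ with probability $p_t$. It has not stopped before time $k$ with some
probability $P_k\ge\sum_{t=k}^Np_t$, and in that event self $k$ can obtain
$g(0)x_k$. Multiplying \eqref{eq:copt} at this history by $P_k/x_k$ gives
\[
\sum_{t=k}^Np_t\big(c\,g(t-k)\rho^{t-k}-g(0)\big)\ge0\qquad(k\le N).
\]
Multiply by $\sigma^k$ and sum over $k$ to get $\sum_tp_t\sigma^tF_t\ge0$. By
\eqref{eq:F}, $\sum_tp_t\sigma^t\le M/\eta$. The value of the policy to self $1$
is therefore at most $g(0)x_1M/\eta$. But self $1$ can obtain
$g(N-1)\rho^{N-1}x_1$, and $g(N-1)\rho^{N-1}\to\infty$. For large $N$ this
contradicts \eqref{eq:copt}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Table of Notation}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

{\small
\begin{tabular}{|l|p{9.6cm}|}
\hline
{\bf Symbol} & {\bf Description}\\
\hline
$\bd,\ \du k,\ d^k_t$ & Discount matrix, vector of self $k$, and its weight on time $t$\\
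$\tbd,\ \alpha_k,\ w_t$ & Factorised matrix with its age and time factors\\
$f,\ m$ & Profile of a sliding matrix, and lifetime\\
$S_k$ & Times to which self $k$ gives positive weight\\
$h_{<t},\ \pi$ & History before time $t$, and policy\\
$\Rw^\pi(h)$ & Expected rewards from following $\pi$ after $h$\\
$V^\pi_{\du k},\ V^*_{\du k}$ & Value of $\pi$ and optimal value for self $k$\\
$c_k,\ \epsilon_k$ & Multiplicative and additive tolerances of self $k$\\
$C(\bd)$ & Best factor that can be guaranteed to all selves\\
$\Cmix,\ \Csub$ & Worst-case factors for self $1$ under mixed and sub-game perfect policies\\
$x_t$ & Prize in a stopping environment\\
\hline
\end{tabular}
}

\end{document}
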